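# The Price of an Unknown Eigengap in Incremental PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimators of Krasulina and Oja find the top eigenvector of a covariance matrix while storing a single vector. Their error after $n$ samples is eventually of order $1/(\Delta^2 n)$, provided the learning rate is tuned to the eigengap $\Delta$. We determine how much of this rate survives when $\Delta$ is unknown. We allow any update in the span of the stored vector and the new sample, steered in any way by the inner products seen so far, and we measure the expected largest error from time $n$ onward. The best guarantee of the form $C/(\Delta^2n^r)$ then has exponent $r=7/10$, and a simple feedback rule for Oja's learning rate approaches it. For fixed step sizes the exponent is $2/3$. With a second stored vector, every $r<1$ is possible.

## 1 Introduction

Incremental principal component analysis maintains an estimate $V_n\in\mathbb R^d$ of the top eigenvector $v^*$ of a covariance matrix $A$, and revises it as each sample $X_n$ arrives. The standard example is Oja's rule [14],
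$$V_n=\frac{V_{n-1}+\gamma_nX_nX_n^TV_{n-1}}{\|V_{n-1}+\gamma_nX_nX_n^TV_{n-1}\|},$$
a close relative of Krasulina's [11]. We take $V_n$ and $v^*$ to be unit vectors and measure error by
$$\Psi_n=1-(V_n\cdot v^*)^2 .$$

Balsubramani, Dasgupta and Freund [3] proved a finite-sample $O(1/n)$ rate for both rules. Their step size is $\gamma_n=c/n$ with $c$ of order $1/\Delta$, where $\Delta=\lambda_1-\lambda_2$ is the gap between the top two eigenvalues of $A$. The leading term of their bound is of order $1/(\Delta^2n)$. Their first open problem is how to set $c$ when the gap is not known.

One might hope to tune the learning rate by watching the algorithm's own progress. We show that every method of this kind loses a polynomial factor, and we find its exponent.

### 1.1 One-vector schemes

It is observed in [3] that both classical updates stay in the span of $V_{n-1}$ and $X_n$. We turn this into a definition. A *one-vector scheme* draws $V_0$ uniformly from the unit sphere and does the following at each time $n\ge1$.

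1. **Observe** the two numbers $Y_n=X_n\cdot V_{n-1}$ and $\|X_n\|$.
2. **Update** to a unit vector $V_n=a_nV_{n-1}+a_n'X_n$. The coefficients may be any measurable functions of all the numbers observed so far and of a private random seed.

Scalar memory and computation are unlimited. Steps may be non-monotone, negative, or nonlinear in the current sample.

The class contains both classical rules with any learning rate computed from outputs or gradient norms, as in [7]. It also contains the one-component method of [19], initialization from an average of samples, and restarts from the data. It does not contain iterate averaging, momentum or mini-batching, which store a second vector.

The iterate is the scheme's only estimate, so we ask that it become accurate and stay accurate. Our measure of performance is
$$\mathcal E_n=\mathbb E\Big[\sup_{m\ge n}\Psi_m\Big].$$

### 1.2 Where the exponent comes from

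The following calculation is heuristic and is not used in the proofs. Suppose we want $\mathcal E_n\lesssim\Delta^{-2}n^{-r}$. On data with a large gap, the iterate fluctuates at level $\Psi_n\approx\gamma_n$, so we need $\gamma_n\lesssim n^{-r}$.

Now apply these steps to data with $\Delta=n^{r-1}$. Then $\Delta\sum_{m\le n}\gamma_m\lesssim1$, and the correlation with $v^*$ grows by only a constant factor. A fixed schedule has constant error here, which forces $r\le2/3$.

An adaptive scheme might notice that the Rayleigh quotient is still rising, and take larger steps. But if the iterate lies at angle $\phi$ from the second eigenvector, the rise is only about $\Delta\phi^2$. This cannot be detected from $n$ outputs unless it exceeds $n^{-1/2}$. So the scheme is blind when $\phi\le n^{1/4-r/2}$, which happens with probability about $n^{1/4-r/2}$. Requiring this to be at most $\Delta^{-2}n^{-r}=n^{2-3r}$ gives $r\le7/10$.

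### 1.3 A self-tuning rule

Fix $1/2<r<1$ and put $\alpha=1/4+r/2$, so that $1/2<\alpha<r$. Run Oja's update in epochs $k=1,2,\dots$. Epoch $k$ has four blocks, each of $N=N_k=2^{k^2}$ steps.

1. **Probe.** Use $\gamma=N^{-r}$ in the first three blocks. Let $\Pi_2$ and $\Pi_3$ be the products, over the second and third blocks, of the normalizers $(1+2\gamma Y_n^2+\gamma^2Y_n^2\|X_n\|^2)^{1/2}$.
2. **Test.** Raise an alarm if $\Pi_3>(1+N^{1/2-r}\ln N)\,\Pi_2$.
3. **React.** In the fourth block use $\gamma=N^{-\alpha}$ after an alarm, and $\gamma=N^{-r}$ otherwise.

This is a one-vector scheme.

### 1.4 Main results

Throughout, "distribution" means one satisfying the following conditions.

- (A1) The $X_n\in\mathbb R^d$ are independent and identically distributed, with $\mathbb EX_n=0$ and $\mathbb EX_nX_n^T=A$.
- (A2) $\|X_n\|\le1$.
- (A3) $\Delta>0$.

**Theorem 1.1.** *Fix $d\ge4$ and $b>1$, and let*
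$$r^*=\frac{4b-1}{4b+2}.$$
*If $r<r^*$, there are a one-vector scheme and a constant $C$ such that*
$$\mathcal E_n\le C\Delta^{-b}n^{-r}\quad\text{for all }n\ge1\text{ and all distributions.}\tag{1}$$
*If $r>r^*$, there are none. In particular, the threshold for $b=2$ is $7/10$.*

Since $r^*<1$, no polynomial dependence on $1/\Delta$ is compatible with the rate $1/n$. The theorem follows from two bounds that match up to arbitrarily small powers of $n$.

**Theorem 1.2.** *Let $d\ge4$ and $1/2<r<1$. Suppose that on each distribution with $\Delta\ge1/100$, a one-vector scheme has $\Psi_n=O(n^{-r})$ with positive probability. Then there is $\kappa>0$ such that for all large $n$ and all $0<\Delta\le\kappa n^{r-1}$, some distribution with gap $\Delta$ gives*
$$\Pr(\Psi_n\ge1/2)\ \ge\ \kappa\min\Big\{1,\ \frac{n^{r/2-3/4}}{\Delta\ln n}\Big\}.$$

**Theorem 1.3.** *For every $\eta>0$ there is $C=C(d,r,\eta)$ such that the rule of Section 1.3 satisfies*
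$$\mathcal E_n\le C\,\frac{n^{r/2-3/4+\eta}}{\Delta}\ \ \text{always},\qquad \mathcal E_n\le C\,\frac{n^{-r+\eta}}{\Delta}\ \ \text{if }\Delta\ge n^{r-1+\eta}.$$

Theorem 1.2 also gives failures of constant probability. Take $\Delta=n^{r/2-3/4}/\ln n$. A scheme that eventually converges at rate $n^{-r}$ can then still have constant error after $\Delta^{-4/(3-2r)+o(1)}$ samples, with probability bounded below independently of $\Delta$. As $r\to1$ this sample size approaches $\Delta^{-4}$, the square of what a tuned method needs.

For comparison we also prove the following.

**Proposition 1.4.** *Let $d\ge4$ and $b>1$.*

*(a) For Oja's rule with a fixed sequence $\gamma_n\ge0$, the threshold for (1) is $r=b/(b+1)$.*

*(b) Guarantee (1) is attainable with $b=2$ and any $r<1$ if $\Delta$ is known, or if a second vector may be stored.*

### 1.5 Related work

The bounds of [3] were sharpened by Jain et al. [9] and Allen-Zhu and Li [1], and time-uniform versions were given by Pham, Rinaldo and Sarkar [15]. These results tune the step size to the gap, and [9] again asks for a data-driven choice. Iterate averaging removes the need to know the gap, to first order [16, 18]. Our results show that the extra vector it stores cannot be dispensed with. Statistical lower bounds, such as the one in [1], are of order $1/(\Delta^2n)$ and do not see this effect.

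The closest lower bound we know is due to Ge et al. [6]. For least squares, they show that the last iterate of SGD with any fixed schedule is infinitely often suboptimal by nearly a condition number. Kornowski and Shamir [10] prove a polylogarithmic loss for fixed schedules in nonsmooth convex optimization. Carmon and Hinder [5] study the price of adapting to other unknown parameters. The tradeoff in Proposition 1.4(a) is familiar for polynomial step sizes [2], and the two-vector method in part (b) uses the step decay of [6]. Our contribution is the lower bound against arbitrary scalar feedback, together with the matching rule.

The lower bound follows the general plan of Lai and Robbins [12] and Brown and Low [4]: good behavior on one instance is transferred to a similar instance on which it is harmful. The upper bound treats Oja's rule as a matrix product applied to a random vector, as in [9].

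## 2 Outline of proof

This section states the main steps, and the appendix proves them. We write $C$ for constants that may change from line to line. They are absolute in the lower bound.

### 2.1 Easy and hard distributions

It suffices to prove Theorem 1.2 for $d=4$ (Appendix C.3). For $0\le\mu,s\le1/2$, let
$$M=M_{\mu,s}=\operatorname{diag}(\mu,s,-s,-\mu),$$
and let $X$ have density $1+x^TMx$ with respect to the uniform law on $S^3$. Under the uniform law $\mathbb E\,x_i^2x_j^2=(1+2\delta_{ij})/24$, so $A=I/4+M/12$. We use two families.

- **Easy:** $M_{\nu,0}$ with $1/8\le\nu\le1/4$. Here $v^*=e_1$ and $\Delta\ge1/96$.
- **Hard:** $M_{\mu,\mu+\epsilon}$. Here $v^*=e_2$, $\Delta=\epsilon/12$, and $e_1$ is a saddle point.

Write $X_m=Y_mV_{m-1}+\sqrt{1-Y_m^2}\,W_m$, where $W_m$ is a unit vector orthogonal to $V_{m-1}$. The sign of $V_m$ does not affect $\Psi_m$ and can be tracked by the scheme. We may therefore write any update as
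$$V_m=\sqrt{1-h_m^2}\,V_{m-1}+h_mW_m,$$
where $h_m\in[-1,1]$ depends on $Y_1,\dots,Y_m$ and the seed. Call $(Y_m,h_m)_{m\ge1}$ the *transcript*. Put
$$g_m=V_m^TMV_m,\qquad q(y)=\frac{4y^2-1}{3},\qquad \chi(y,g)=\frac{2y\sqrt{1-y^2}}{3(1+gq(y))}.$$

**Lemma 2.1.** *Condition on the past, with $V_{m-1}=v$ and $g_{m-1}=g$.*

*(a) $Y_m$ has density $1+gq(y)$ with respect to its law when $M=0$.*

*(b) Given $Y_m=y$, the vector $W_m$ has density in $[1/3,3]$ with respect to the uniform law on the unit sphere of $v^\perp$. Its mean is $\chi(y,g)(M-gI)v$.*

*(c) This conditional law is that of $w(y,v,U)$, where $U$ is uniform on $S^2$ and $w$ is smooth in $v$, with first and second derivatives bounded by $C$.*

By (b), with $\xi_m$ denoting the centered version of $W_m$,
$$V_{m,i}=\Big[\sqrt{1-h_m^2}+h_m\chi(Y_m,g_{m-1})(M_{ii}-g_{m-1})\Big]V_{m-1,i}+h_m\xi_{m,i}.\tag{2}$$

We compare the easy and hard processes through a *reference law* $R^\nu$. Under $R^\nu$, the $Y_m$ are i.i.d. with density $1+\nu q$, the $U_m$ are i.i.d. uniform, and these sequences, $V_0$ and the seed are independent. We set $W_m=w(Y_m,V_{m-1},U_m)$.

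Under $R^\nu$ the law of the transcript does not depend on $M$. Given the transcript, $(V_m)$ is a Markov chain obeying (2). By Lemma 2.1(a), the true law of the first $n$ steps has density
$$\Lambda_n=\prod_{m\le n}(1+u_m),\qquad u_m=\frac{(g_{m-1}-\nu)\,q(Y_m)}{1+\nu q(Y_m)},\tag{3}$$
with respect to $R^\nu$. The $u_m$ are $R^\nu$-martingale differences, with $|u_m|\le2|g_{m-1}-\nu|$ and $1+u_m\ge1/3$.

### 2.2 What accuracy on easy data forces

Given $\nu$, a time $m_o$ and a number $\rho>0$, define
$$\ell_j=\sqrt{1-h_j^2}-2\nu h_j\chi(Y_j,\nu),\qquad L_m=\prod_{m_o<j\le m}\ell_j,\qquad s_m^2=\rho^2+\sum_{m_o<j\le m}\frac{h_j^2}{L_j^2}.$$
Call a transcript *calm*, with parameters $(K,m_o,\rho)$, if for all $m\ge m_o$,
$$\text{(i)}\ \ \sum_{j>m}h_j^2\le Km^{1-2r},\qquad\qquad\text{(ii)}\ \ L_m^2s_m^2\le Km^{-r}.$$
Condition (i) says that the steps are small. Condition (ii) bounds the noise that accumulates in a direction where $M$ has eigenvalue $-\nu$. It is needed because a scheme could use negative steps to amplify that noise and learn about the spectrum from it.

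**Lemma 2.2.** *Suppose $\Psi_m=O(m^{-r})$ with positive probability on the easy distribution $M_{\nu,0}$. Then there is $K$ such that, for every sufficiently large $m_o$ and some $\rho>0$ depending on $m_o$, the transcript is calm with positive $R^\nu$-probability.*

### 2.3 Hiding near the saddle

We now feed a calm transcript to the hard distribution $M_{\mu,\mu+\epsilon}$. Fix $n>m_o$ and put
$$\phi=\min\Big\{\frac12,\ \frac{n^{r/2-3/4}}{\epsilon\ln n}\Big\},\qquad S=S_{\mu,\nu}=\{a\in[0,\phi]:\ |\mu+\epsilon a^2-\nu|\le\epsilon/n\}.$$
Assume $S$ is nonempty, so that $|\mu-\nu|\le\epsilon$.

We want $V_{n,2}$ to land in $S$, which can be far smaller than the noise accumulated along the way. So we follow a whole arc of starting points at once. For $\zeta\in\mathbb R^2$ with $\|\zeta\|\le\rho$, let
$$V_{m_o}(t)=\big(\sqrt{1-\|\zeta\|^2}\cos t,\ \sqrt{1-\|\zeta\|^2}\sin t,\ \zeta\big),\qquad -1\le t\le1.$$
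Evolve all these points with the same transcript and the same $U_m$.

**Lemma 2.3.** *There are $m_1$, $K_1$ and $0<\kappa_1\le1/16$, depending only on $K$ and $r$, with the following property. Let $m_o\ge m_1$ and $\epsilon\le\kappa_1n^{r-1}$. Given any calm transcript, with probability at least $1/2$ the following hold for all $m_o\le m\le n$.*

*(a) $V_m(\cdot)$ is 2-Lipschitz, and the range of $V_{n,2}(\cdot)$ contains $[0,1/2]$.*

*(b) Whenever $V_{n,2}(t)\in S$, we have $|g_m(t)-\nu|\le\delta_m:=K_1m^{-1/2}/\ln^2m$.*

Since $\sum\delta_m^2<\infty$, the outputs along these trajectories carry only a bounded amount of information. This lets us return to the true law. Write $|S|$ for Lebesgue measure.

**Lemma 2.4.** *Under the same conditions, suppose the transcript is calm with $R^\nu$-probability at least $p>0$. Then on the hard distribution,*
$$\Pr(V_{n,2}\in S)\ge\kappa_2|S|,$$
*where $\kappa_2>0$ depends only on $K,r,m_o,\rho,p$.*

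Averaging over $\mu$ and $\nu$ gives Theorem 1.2.

### 2.4 The matching upper bound

In its first $k$ epochs, the rule of Section 1.3 follows one of $2^k=N_k^{o(1)}$ deterministic schedules. We analyze each separately and take a union bound.

Consider then deterministic steps $0\le\gamma_j\le\min(1,C_oj^{-\alpha})$, for any fixed $1/2<\alpha<1$. Here constants and $o(1)$ terms may depend on $d,\alpha,C_o$, but not on the distribution, and $N$ is large. Let
$$F_j=\frac{I+\gamma_jX_jX_j^T}{1+\gamma_j\lambda_1}.$$
For a time interval $J$, let $F_J$ be the product of these factors, latest on the left. Put $D_J=\mathbb EF_J$ and $T_J=\sum_{j\in J}\gamma_j$. In the eigenbasis of $A$, the matrix $D_J$ is diagonal with entries $1=d_1\ge d_2\ge\cdots$. The derivative of $\ln(1+\gamma\lambda)$ in $\lambda$ lies in $[\gamma/2,\gamma]$, so
$$e^{-T_J(\lambda_i-\lambda_j)}\le d_j/d_i\le e^{-T_J(\lambda_i-\lambda_j)/2}\qquad(i<j).\tag{4}$$

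**Lemma 2.5.** *For each $m\le N^2$, with probability at least $1-N^{-9}$,*
$$\|F_{[1,m]}\|\le N^{o(1)}\quad\text{and}\quad\|F_{[1,m]}^Tv^*\|\ge N^{-o(1)}.$$
*Consequently, for any $x>0$, each of $|v^*\cdot F_{[1,m]}V_0|$ and $|v^*\cdot V_m|$ is at most $x$ with probability at most $N^{o(1)}x+N^{-9}$.*

**Lemma 2.6.** *Let $J\subset[1,N^2]$ be a block of at least $N$ steps with constant step size $\gamma>0$, and put $\psi=\gamma\ln N/\Delta$. With probability at least $1-N^{-2}$:*

*(a) throughout $J$ we have $\Psi\le C(\Psi_{\rm start}+\psi)$, where $\Psi_{\rm start}$ is the error on entering $J$;*

*(b) if $\Delta\gamma|J|\ge\ln^2N$, then $\Psi\le C\psi$ at the end of $J$;*

*(c) $\|F_J-D_J\|\le C\gamma\sqrt{|J|\ln N}$.*

If the test stays silent, the iterate is either close to $v^*$ or nearly orthogonal to it, and Lemma 2.5 bounds the chance of the latter. If the test fires, Lemma 2.6(b) applies to the fourth block. This yields Theorem 1.3.

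## 3 Open problems

Three questions remain. First, the constant $\kappa$ in Theorem 1.2 depends on the scheme, and the hypothesis concerns whole trajectories. The theorem therefore does not exclude schemes built for one prescribed failure probability, or schemes that control $\mathbb E\Psi_n$ at each fixed time while making occasional large excursions. What rates are possible under these weaker requirements?

Second, we have not decided the boundary case $r=r^*$, and we have made no attempt to control the dependence on $d$ in Theorem 1.3.

Third, does the same exponent govern the estimation of the top $p$ eigenvectors with exactly $p$ stored vectors?

## A Easy and hard distributions

### A.1 Proof of Lemma 2.1

When $M=0$, the variables $Y$ and $W$ are independent and $W$ is uniform, with $\mathbb EWW^T=(I-vv^T)/3$. In general their joint density is
$$1+y^2g+2y\sqrt{1-y^2}\,W^TMv+(1-y^2)W^TMW\ \in\ [1/2,3/2].$$
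Since $\operatorname{tr}M=0$, the uniform average of $W^TMW$ is $-g/3$. This gives (a). Dividing by the marginal gives the density bounds in (b). Only the term linear in $W$ contributes to the mean, which gives the rest of (b).

For (c), identify $\mathbb R^4$ with the quaternions. The map $u\mapsto vu$ sends the sphere $S^2$ of imaginary unit quaternions isometrically onto the unit sphere of $v^\perp$. In the variable $u$, the conditional density is $1+f_1+f_2$, where $f_i$ is a spherical harmonic of degree $i$. The coefficients are smooth in $v$, with derivatives bounded uniformly in $y$ and $M$.

We use Moser's construction [13]. For $0\le t\le1$, let $\pi_t=1+t(f_1+f_2)\ge1/3$. The spherical Laplacian of $f=f_1/2+f_2/6$ is $-(f_1+f_2)$, so
$$\partial_t\pi_t+\operatorname{div}\big(\pi_t\cdot\nabla f/\pi_t\big)=0 .$$
The time-one flow of $\nabla f/\pi_t$ therefore carries the uniform law to $\pi_1$. Let $w$ be this flow followed by multiplication by $v$. The derivative bounds follow from the smooth dependence of flows on parameters. ∎

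### A.2 The law of the iterate

If every $W_j$ were uniform, rotational symmetry would make $V_m$ uniform given the transcript. By Lemma 2.1(b), under $R^\nu$,
$$\text{given the transcript, }V_m\text{ has density between }3^{-m}\text{ and }3^m\text{ on }S^3.\tag{5}$$

## B What accuracy on easy data forces

### B.1 Two summation bounds

Write $K'$ for constants depending only on $K$ and $r$, and put $\beta_m=m^{1/2-r}\sqrt{\ln m}$. By Cauchy–Schwarz, condition (i) gives $\sum_{m<j\le2m}|h_j|\le\sqrt K\,m^{1-r}$. Summing over dyadic blocks, for $m\ge m_o$,
$$\sum_{m<j\le n}|h_j|\le K'n^{1-r},\qquad\sum_{j>m}|h_j|\,j^{-r}\ln j\le K'\beta_m^2.\tag{6}$$
Condition (i) also gives $\ell_j\in[1/2,2]$ for $j>m_o$, once $m_o$ is large.

### B.2 Proof of Lemma 2.2

**Passing to the reference law.** Choose $K_o$ so that
$$E=\{\Psi_m\le K_om^{-r}\text{ for all }m\ge1\}$$
has positive probability. Let $E_n$ impose these constraints up to time $n$.

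For the easy distribution, $|g_m-\nu|\le\Psi_m/2$. As $r>1/2$, on $E_n$ the sum $I_n=\sum_{m<n}(g_m-\nu)^2$ is at most a constant $\bar I$ independent of $n$. By (3), $\Lambda_n^2e^{-4I_n}$ is an $R^\nu$-supermartingale. Cauchy–Schwarz then gives $\Pr(E_n)^2\le e^{4\bar I}R^\nu(E_n)$, and hence $R^\nu(E)>0$.

Let $p_o\in(0,1/2)$ be the absolute constant specified in the last step below. Apply Lévy's zero–one law to the conditional probability of $E$ given the transcript and $V_0,\dots,V_{m_o}$. For all large $m_o$, this exceeds $1-p_o$ on an event of positive $R^\nu$-probability. By (5), we can also require $|V_{m_o,4}|\ge\rho$ on that event, for some $\rho>0$.

Fix such a transcript and such initial iterates, and condition on them. We show that the transcript is calm.

Let $\tau>m_o$ be the first time a constraint of $E$ fails. The sine of the angle between two lines is a metric, and $|h_j|$ is the distance from $V_{j-1}$ to $V_j$. Since $E$ has positive conditional probability, $|h_j|\le2\sqrt{K_o}(j-1)^{-r/2}$ for all $j\ge2$. It follows that $\Psi_j\le9K_o(j-1)^{-r}$ for $2\le j\le\tau$.

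**Condition (i).** Write $v=V_{j-1}$. Then
$$\Psi_j-\Psi_{j-1}=h_j^2(v_1^2-W_{j,1}^2)-2h_j\sqrt{1-h_j^2}\,v_1W_{j,1}.$$
Since $W_j\perp v$, we have $W_{j,1}^2\le\Psi_{j-1}$. By Lemma 2.1(b), the conditional mean of $W_{j,1}$ is at most $\Psi_{j-1}/2$ in absolute value. So the conditional drift of $\Psi$ is at least
$$h_j^2-3|h_j|\Psi_{j-1}\ \ge\ h_j^2/2-5\Psi_{j-1}^2 .$$
Multiply by the indicator of $\{\tau\ge j\}$, an event of probability at least $1/2$. Taking expectations and summing over $j>m$ gives
$$\tfrac14\sum_{j>m}h_j^2\le9K_om^{-r}+5K_o^2\sum_{j\ge m}j^{-2r}.$$
This is (i), with $K$ depending only on $K_o$ and $r$.

**Condition (ii).** Let $\tilde\ell_j$ be the bracket in (2) for $i=4$, and let $\tilde L_m=\prod_{m_o<j\le m}\tilde\ell_j$. For $j\le\tau$,
$$|\tilde\ell_j-\ell_j|\le CK_o|h_j|j^{-r}.$$
By (6), $\tilde L_j/L_j\in[1/2,2]$ for all $j\le\tau$, provided $m_o$ is large.

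Define a martingale by $Z_{m_o}=V_{m_o,4}$, with increments $h_j\xi_{j,4}/\tilde L_j$ for $j\le\tau$. For $j>\tau$, use increments $\pm h_j/L_j$ with fresh fair signs. By (2), $Z_j=V_{j,4}/\tilde L_j$ up to time $\tau$.

For $j\le\tau$, the density bound in Lemma 2.1(b) shows that $\xi_{j,4}$ has conditional variance at least $(1-v_4^2)/9\ge1/18$. Each increment of $Z$ is at most $4|h_j|/L_j$ in absolute value. Put
$$\bar s_m^2=V_{m_o,4}^2+\sum_{m_o<j\le m}h_j^2/L_j^2\ \ge\ s_m^2 .$$
Then $\mathbb EZ_m^2\ge\bar s_m^2/72$, and Azuma's inequality gives $\mathbb EZ_m^4\le C\bar s_m^4$. By the Paley–Zygmund inequality, $Z_m^2\ge\bar s_m^2/144$ with probability at least an absolute constant, which we call $2p_o$.

This event must meet $\{\tau=\infty\}$, on which $Z_m^2\le4K_om^{-r}/L_m^2$. Hence $L_m^2s_m^2\le576K_om^{-r}$. ∎

## C Hiding near the saddle

### C.1 Proof of Lemma 2.3

We regard the arcs as elements of the Sobolev space $H$ with norm
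$$\|f\|_H^2=\tfrac12\int_{-1}^1\big(\|f\|^2+\|f'\|^2+\|f''\|^2\big).$$
This is a Hilbert space, and $\|f\|_{C^1}\le C\|f\|_H$. The product and chain rules then give two facts. First, $\|f\tilde f\|_H\le C\|f\|_H\|\tilde f\|_H$. Second, if an arc $V$ has $\|V\|_H\le2$ and a function $\Phi$ is bounded together with two derivatives, then $\|\Phi\circ V\|_H\le C$.

**The recursion.** Let $z_m=(V_{m,3},V_{m,4})$. For the hard distribution,
$$g_m-\nu=(\mu-\nu)+\epsilon V_{m,2}^2-(2\mu+\epsilon)V_{m,3}^2-2\mu V_{m,4}^2.\tag{7}$$
Suppose $\|V_{j-1}\|_H\le2$. Then $\|\xi_j\|_H\le C$ by Lemma 2.1(c), and $\|g_{j-1}-\nu\|_H\le C(\epsilon+\|z_{j-1}\|_H^2)$. The diagonal entries of $M$ are within $2\epsilon$ of $(\nu,\nu,-\nu,-\nu)$. Also, $\chi(y,g)-\chi(y,\nu)$ is $g-\nu$ times a smooth function of $g$. So (2) becomes
$$\begin{aligned}V_{j,i}&=(1+\theta_{j,i})V_{j-1,i}+h_j\xi_{j,i}&&(i=1,2),\\ V_{j,i}&=\ell_j(1+\theta_{j,i})V_{j-1,i}+h_j\xi_{j,i}&&(i=3,4),\end{aligned}\tag{8}$$
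where
$$\|\theta_{j,i}\|_H\le C\big(h_j^2+\epsilon|h_j|+|h_j|\,\|z_{j-1}\|_H^2\big).$$

**The noise.** Pinelis [17] shows that Hilbert-space martingale differences $\eta_j$ with $\|\eta_j\|\le c_j$ satisfy
$$\Pr\Big(\max_k\Big\|\sum_{j\le k}\eta_j\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_jc_j^2}\Big).$$
Apply this with $\xi_j$ replaced by zero whenever $\|V_{j-1}\|_H>2$, allowing failure probability $4m^{-3}$ for each $m$. With probability at least $1/2$, for all $m_o\le m\le n$,
$$\max_{k\le m}\Big\|\sum_{m_o<j\le k}\frac{h_j\xi_j}{L_j}\Big\|_H\le C_1s_m\sqrt{\ln m},\qquad\max_{k\le n}\Big\|\sum_{m<j\le k}h_j\xi_j\Big\|_H\le K'\beta_m,\tag{9}$$
where $C_1$ is absolute. Assume (9) from now on.

**Part (a).** Fix an absolute $c_o>0$ so small that $\|f\|_H\le c_o$ implies $\|f\|_{C^1}\le1/10$, and $c_o+\sqrt3\le2$. We show by induction that
$$\|V_m-V_{m_o}\|_H\le c_o,\qquad\|z_m\|_H^2\le4(1+C_1)^2Km^{-r}\ln m.\tag{10}$$
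Since $\|V_{m_o}\|_H\le\sqrt3$, this also shows that no $\xi_j$ was replaced by zero.

At $m=m_o$, (10) follows from (ii). Suppose it holds before time $m$. By (i) and (6), for $m_o\le l<m$,
$$\sum_{l<j\le m}\max_i\|\theta_{j,i}\|_H\le K'(\epsilon n^{1-r}+\beta_l^2).\tag{11}$$
We can make this as small as we like by taking $m_1$ large and $\kappa_1$ small.

Divide the second line of (8) by $L_j$ and sum. The quantity $Z=\max_{k\le m}\|z_k\|_H/L_k$ then satisfies
$$Z\le\rho+Z/2+C_1s_m\sqrt{\ln m}.$$
As $\rho\le s_m$, condition (ii) gives the second half of (10).

Summing the first line of (8) shows that the first two coordinates have moved by at most $K'(\epsilon n^{1-r}+\beta_{m_o})$ in $H$. This, $\|z_m\|_H$ and $\|z_{m_o}\|_H$ are all small, so the first half of (10) holds too.

The arc therefore stays within $1/10$ of its initial position in $C^1$, which proves (a).

**Part (b).** Fix $t$ with $V_{n,2}(t)\in S$ and evaluate everything at $t$. For $m\le k\le n$,
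$$V_{k,2}=V_{n,2}-\sum_{k<j\le n}\theta_{j,2}V_{j-1,2}-\sum_{k<j\le n}h_j\xi_{j,2}.$$
By (9) and (11), $\max_{m\le k\le n}|V_{k,2}|\le2\phi+K'\beta_m$. Substituting this back gives
$$|V_{m,2}-V_{n,2}|\le K'(\epsilon n^{1-r}\phi+\beta_m).$$
Now (7), (10) and the definition of $S$ yield
$$|g_m-\nu|\le\frac\epsilon n+K'\big(\epsilon^2\phi^2n^{1-r}+\epsilon\phi\beta_m+\epsilon\beta_m^2+m^{-r}\ln m\big).$$
By the choice of $\phi$ and $\epsilon$, the first three terms in parentheses are at most $n^{-1/2}/\ln^2n$, $m^{-1/4-r/2}$ and $m^{-r}\ln m$, respectively. Since $r>1/2$ and $m\le n$, the total is at most $K_1m^{-1/2}/\ln^2m$. ∎

### C.2 Proof of Lemma 2.4

Fix $\zeta$ and work under $R^\nu$, no longer conditioning on the transcript. Which values of $t$ end in $S$ depends on the future, so we bound the likelihood ratio uniformly in $t$.

Define $\bar u_{m+1}(t)$ as in (3), but with $g_m(t)-\nu$ clipped to $[-\delta_m,\delta_m]$. Set it to zero if $V_m(\cdot)$ is not 2-Lipschitz. For each $t$ these are martingale differences bounded by $2\delta_m$, and they are $C$-Lipschitz in $t$.

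On the block $2^l\le m<2^{l+1}$ we have $\sum\delta_m^2\le K'l^{-4}$. Azuma's inequality on a grid of $4^l$ values of $t$ gives
$$\mathbb E\sup_t\Big|\sum_{m\text{ in the block}}\bar u_{m+1}(t)\Big|\le K'l^{-3/2}+C2^{-l},$$
and the same bound holds for partial blocks. This is summable in $l$. By Markov's inequality, except with probability $p/4$,
$$\sup_t\Big|\sum_{m_o<j\le n}\bar u_j(t)\Big|\le K'/p .$$

With probability at least $p/2-p/4$, this bound and the conclusions of Lemma 2.3 hold together. In that case the set of $t$ with $V_{n,2}(t)\in S$ has measure at least $|S|/2$. For such $t$ we have $u_j=\bar u_j$ and $\sum u_j^2\le K'$. Since $\ln(1+u)\ge u-2u^2$ for $u\ge-2/3$,
$$\prod_{m_o<j\le n}(1+u_j(t))\ge e^{-K'/p}.$$

The first $m_o$ factors of $\Lambda_n$ contribute at least $3^{-m_o}$. In the coordinates $(t,\zeta)$, the uniform law on $S^3$ is $\frac{dt}{2\pi}\frac{d\zeta}{\pi}$. Using (5) and integrating over $|t|\le1$ and $\|\zeta\|\le\rho$,
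$$\Pr(V_{n,2}\in S)=\mathbb E_{R^\nu}\big[\Lambda_n\mathbf 1\{V_{n,2}\in S\}\big]\ \ge\ 9^{-m_o}\rho^2\cdot\frac p4\,e^{-K'/p}\cdot\frac{|S|}{4\pi}.\qquad∎$$

### C.3 Proof of Theorem 1.2

First let $d=4$. For every $\nu\in[1/8,1/4]$, Lemma 2.2 supplies integers $K$ and $m_o\ge m_1(K,r)$, and positive rationals $\rho$ and $p$, with $R^\nu(\text{calm})\ge p$. This probability is measurable in $\nu$, being a decreasing limit of finite-horizon probabilities. There are countably many parameter choices, so one of them works on a set $\mathcal N$ of values of $\nu$ with $|\mathcal N|>0$.

Put $\epsilon=12\Delta\le\kappa_1n^{r-1}$, and let $\Pr_\mu$ refer to $M_{\mu,\mu+\epsilon}$. For fixed $(a,\mu)$, the values of $\nu$ with $a\in S_{\mu,\nu}$ have measure at most $2\epsilon/n$. For fixed $a\in[0,\phi]$ and $\nu$, the corresponding values of $\mu$ form a subinterval of $[0,3/8]$ of exactly that length. By Lemma 2.4,
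$$\frac{2\epsilon}n\int_0^{3/8}\Pr\nolimits_\mu(0\le V_{n,2}\le\phi)\,d\mu\ \ge\ \kappa_2\int_{\mathcal N}\int_0^{3/8}|S_{\mu,\nu}|\,d\mu\,d\nu\ =\ \frac{2\epsilon}n\,\kappa_2|\mathcal N|\,\phi .$$
So some $\mu$ has $\Pr_\mu(0\le V_{n,2}\le\phi)\ge\kappa_2|\mathcal N|\phi$. On this event $\Psi_n\ge3/4$, which proves the theorem for $d=4$.

For $d>4$, place the same distributions in a fixed four-dimensional subspace. The normalized projection of $V_n$ onto it is almost surely well defined. It is itself a one-vector scheme, because the initial length of the projection can be put in the seed and its later lengths can be computed from the observed scalars. Its error is at most $\Psi_n$. So the hypothesis passes to the projected scheme, and the conclusion passes back. ∎

## D The matching upper bound

### D.1 Concentration of products

We use the following estimate, whose proof follows [8]. If $p\ge2$ and $\omega=\sum_{j\in J}\gamma_j^2\le1/(4p)$, then
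$$\Pr\big(\|F_J-D_J\|>6\sqrt{dp\omega}\big)\le e^{-p}.\tag{12}$$

Index $J$ from 1, and let $G_k=F_k\cdots F_1$ and $D_j=\mathbb EF_j$. Then
$$G_k-\mathbb EG_k=\sum_{j\le k}D_k\cdots D_{j+1}(F_j-D_j)G_{j-1}.$$
The terms are martingale differences, with Frobenius norm at most $\gamma_j\|G_{j-1}\|_F$. Euclidean martingale differences satisfy $\|\sum\eta_j\|_{L^p}^2\le(p-1)\sum\|\eta_j\|_{L^p}^2$ (see [8]). Hence $x=\max_k(\mathbb E\|G_k-\mathbb EG_k\|_F^p)^{1/p}$ obeys $x\le\sqrt{p\omega}(\sqrt d+x)$. Thus $x\le2\sqrt{dp\omega}$, and Markov's inequality gives (12).

### D.2 Proof of Lemma 2.5

Put $\bar\gamma_j=C_oj^{-\alpha}$, $p=10\ln N$ and $j_o=\lceil\ln N\rceil$. The singular values of $F_j$ lie in $[e^{-\gamma_j},e^{\gamma_j}]$, and $\sum_{j\le j_o}\gamma_j=o(\ln N)$. So the first $j_o$ factors change norms by a factor $N^{o(1)}$, and it suffices to treat the interval $(j_o,m]$.

**Windows.** Define $\omega$ by $6\sqrt{2dp\omega}=e^{-4d}/10$. Then $\omega$ is of order $1/\ln N$, and $\bar\gamma_j^2\le\omega$ for $j>j_o$.

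Working backward from $m$, cut the interval into windows $J_1,\dots,J_Q$ with $\sum_{J_i}\gamma_j\bar\gamma_j\in[\omega,2\omega]$, and a remainder $J_{Q+1}$ on which this sum is below $\omega$. Since $\sum\bar\gamma_j^2<\infty$, we have $Q=o(\ln N)$.

By (12), with probability at least $1-N^{-9}$, every window has $\|F_{J_i}-D_{J_i}\|\le e^{-4d}/10$. The product then has norm at most $2^{Q+1}=N^{o(1)}$.

**Invariant cones.** Because $\bar\gamma_j$ decreases, $T_{J_i}\le2T_{J_{i'}}$ whenever $i'<i$. For $i\le Q$, let $t_i=\min_{i'\le i}T_{J_{i'}}$, so that $t_i\le T_{J_i}\le2t_i$.

Let $k_i$ be the least $k$ with $\lambda_k-\lambda_{k+1}\ge2/t_i$, or $d$ if there is none. Let $P_i$ project onto the top $k_i$ eigenvectors. These subspaces increase with $i$. By (4), the $k_i$th diagonal entry $\delta$ of $D_{J_i}$ is at least $e^{-4d}$, and all later entries are at most $\delta/e$.

Suppose $\|(I-P_i)x\|\le\|P_ix\|$, and let $x'=F_{J_i}^Tx$. Then
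$$\|P_ix'\|\ge0.8\,\delta\|P_ix\|,\qquad\|(I-P_i)x'\|\le(1/e+0.2)\,\delta\|P_ix\|.$$
So $x'$ satisfies the same cone condition for $P_i$, and hence for $P_{i+1}$. Start from $x=v^*$ and iterate.

The first inequality also holds for the remainder, with $P_Q$ and $\delta=e^{-4d}$, since $T_{J_{Q+1}}\le2t_Q$. (If $Q=0$, use $D_Jv^*=v^*$.) Therefore
$$\|F_{(j_o,m]}^Tv^*\|\ge(0.8e^{-4d})^{Q+1}=N^{-o(1)}.$$

The last claim of the lemma follows because $V_0$ is independent of the data and $\Pr(|u\cdot V_0|\le x)\le Cx$ for every unit vector $u$. ∎

### D.3 Proof of Lemma 2.6

Part (c) is (12) with $p=10\ln N$. It applies because $\gamma^2|J|\le C_o^2N^{1-2\alpha}$.

Cut $J$ into windows of $\lceil4/(\gamma\Delta)\rceil$ steps, the last possibly shorter. Let $\tilde V_m=F_{[1,m]}V_0$. By (12) and Lemma 2.5, with probability at least $1-N^{-2}$ we have (c) and both of the following:

- every initial segment of every window has $\|F-D\|\le\sigma:=C\sqrt\psi$;
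- $|\tilde V_m\cdot v^*|\ge N^{-5}$ and $\|\tilde V_m\|\le N$ for all $m\le N^2$.

We may assume $\sigma\le1/10$, since otherwise (a) and (b) are trivial.

Let $a$ and $a^\perp$ be the lengths of the components of $\tilde V$ along and orthogonal to $v^*$ at the start of a window, and put $x=a^\perp/a$. By (4), over a full window $D$ contracts the orthogonal component by at least $e^{-2}$. There are two cases.

- If $x\le1$, the ratio stays below $2x+3\sigma$ during the window, and a full window ends with ratio at most $x/2+3\sigma\le1$.
- If $x>1$, a full window multiplies $a^\perp$ by at most $e^{-2}+2\sigma\le1/2$.

Since $\Psi=x^2/(1+x^2)$, the first case gives (a), which is trivial when $\Psi_{\rm start}>1/2$.

The second case can persist for only $O(\ln N)$ windows, because $a\ge N^{-5}$ and $a^\perp\le N$. Under the hypothesis of (b) we have $\sigma\ge1/N$, so a further $O(\ln N)$ windows bring the ratio below $7\sigma$. There are at least $\frac15\ln^2N-1$ full windows, which proves (b). ∎

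### D.4 Proof of Theorem 1.3

Fix a large $k$ and let $N=N_k$. Epoch $i$ ends by time $5N_i$, so every schedule the rule can follow has $\gamma_j\le5j^{-\alpha}$. Epoch $k+1$ ends by time $N^{1+o(1)}$.

Apply Lemma 2.6 to the eight blocks of epochs $k$ and $k+1$, under each of the $2^{k+1}$ possible schedules. Except with probability $N^{-2+o(1)}$, its conclusions hold for the schedule actually followed.

**The test.** Consider either epoch. Let $N'$ be its block length, $\vartheta=(N')^{1/2-r}\ln N'$ its threshold, and $v$ the iterate after its first block. Let $F,F'$ be the products over the second and third blocks, and $D$ their common mean. By Lemma 2.6(c),
$$\frac{\Pi_3}{\Pi_2}=\frac{\|F'Fv\|}{\|Fv\|^2}=\frac{\|D^2v\|+o(\vartheta)}{\|Dv\|^2+o(\vartheta)}.\tag{13}$$

**Case 1: $\Delta\ge N^{r-1}\ln^2N$.** In both epochs, Lemma 2.6(b) shows that $v$ has error at most $C(N')^{1-2r}=o(\vartheta)$. The ratio (13) is then $1+o(\vartheta)$, so there is no alarm. By Lemma 2.6(a) and (b),
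$$\Psi\le CN^{-r}\ln N/\Delta\quad\text{throughout epoch }k+1 .$$

**Case 2: $\Delta<N^{r-1}\ln^2N$.** Put $\varphi=4N^{r/2-3/4}\ln^3N/\Delta$. We show that the expected largest error in epoch $k+1$ is at most $N^{o(1)}\varphi$, and we may assume $\varphi\le1$. All eight blocks have $\psi\le N^{-1/2}\ln N/\Delta\le\varphi$.

Suppose epoch $k$ raises an alarm. Its fourth block has $\Delta\gamma N=\Delta N^{3/4-r/2}\ge\ln^2N$, and so ends with $\Psi\le C\varphi$.

Suppose it does not. Then (13) gives $\|D^2v\|\le\|Dv\|^2+2\vartheta$. Let $\Psi$ be the error of $v$ and $T=N^{1-r}$. In the eigenbasis of $A$, using (4),
$$4\vartheta\ \ge\ \|D^2v\|^2-\|Dv\|^4=\sum_{i<j}v_i^2v_j^2(d_i^2-d_j^2)^2\ \ge\ \Psi(1-\Psi)(1-e^{-\Delta T})^2.$$
Since $1-e^{-\Delta T}\ge\Delta T/(2\ln^2N)$, we get $\Psi(1-\Psi)\le\varphi^2$. So either $\Psi\le2\varphi^2$ or $|v\cdot v^*|\le2\varphi$. By Lemma 2.5 and a union bound over schedules, the second possibility has probability at most $N^{o(1)}\varphi$.

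Outside that event, with or without an alarm, Lemma 2.6(a) keeps $\Psi\le C\varphi$ throughout epoch $k+1$.

**Summing over epochs.** The expected largest error in epoch $k+1$ is thus at most $N_k^{r/2-3/4+o(1)}/\Delta$ in both cases, and at most $N_k^{-r+o(1)}/\Delta$ in Case 1.

If time $n$ lies in epoch $k+1$, then $N_k=n^{1-o(1)}$. If also $\Delta\ge n^{r-1+\eta}$ and $n$ is large, Case 1 applies to $k$ and to all later epochs. Summing over these epochs gives both bounds. Small $n$ is absorbed into $C$, since $\Delta\le1$. ∎

## E The exponents

### E.1 Proof of Theorem 1.1

Note that $1/2<r^*<1$. Run the rule of Section 1.3 with parameter $r^*$. If $\Delta\ge n^{r^*-1+\eta}$, use the second bound of Theorem 1.3 and $\Delta^{-1}\le\Delta^{-b}$. Otherwise use the first bound and
$$\Delta^{-1}\le\Delta^{-b}n^{(b-1)(r^*-1+\eta)}.$$
Since $(b-1)(r^*-1)+r^*/2-3/4=-r^*$, both cases give $\mathcal E_n\le C\Delta^{-b}n^{-r^*+b\eta}$.

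Conversely, suppose (1) holds with an exponent $r_o>r^*$, and pick $r^*<r<\min(r_o,1)$. For each distribution, $\sum_l2^{lr}\mathcal E_{2^l}<\infty$, so $\Psi_n=O(n^{-r})$ almost surely. Theorem 1.2 with $\Delta=\kappa n^{r-1}$ then gives
$$n^{1/4-r/2}/\ln n=O\big(n^{b(1-r)-r}\big).$$
This forces $r(b+1/2)\le b-1/4$. That is, $r\le r^*$, a contradiction. ∎

### E.2 Proof of Proposition 1.4

**(a)** Run the rule with $r=b/(b+1)$ and the alarm disabled. Case 1 of Appendix D.4 is unchanged. If $\Delta<n^{r-1+\eta}$, then $\mathcal E_n\le1\le\Delta^{-b}n^{-r+b\eta}$. So every exponent below $b/(b+1)$ is attained.

Suppose a fixed schedule attains $r_o>b/(b+1)$, and pick $b/(b+1)<r<\min(r_o,1)$. By Lemma 2.2, $\sum_{j>m}h_j^2=O(m^{1-2r})$ with positive $R^\nu$-probability. For Oja's rule $h_j$ depends only on $Y_j$, so Kolmogorov's zero–one law makes this probability one.

Put $w_j=\min(1,\gamma_j^2)$, and let $B_j$ be the indicator of $1/4\le|Y_j|\le3/4$, with mean $p>0$. Then $w_jB_j\le Ch_j^2$. Any finite sum $\sum w_jB_j$ is at least $(p/2)\sum w_j$ with probability at least $p/2$. It follows that $\sum_{j>m}w_j=O(m^{1-2r})$. Hence $\sum\gamma_j^2<\infty$ and $\sum_{j\le n}\gamma_j=O(n^{1-r})$.

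Now let $\Delta=n^{r-1}$. Take $X=\pm e_1$ with probability $(1+\Delta)/2$ and $X=\pm e_2$ otherwise, with fair signs. The change in $\ln|V_{m,1}/V_{m,2}|$ up to time $n$ is a sum of independent terms $\pm\ln(1+\gamma_j)$. It is independent of $V_0$ and has bounded mean and variance. So $\Pr(\Psi_n\ge1/2)$ is bounded below, which forces $b(1-r)\ge r$, a contradiction.

**(b)** Fix $\alpha$ slightly above $1/2$ and a small $\eta>0$. We use blocks of length $N=N_k$ and bound the error during epoch $k+1$. If $\Delta<N^{\alpha-1}\ln^2N$, the trivial bound $1\le\Delta^{-2}N^{2\alpha-2+o(1)}$ suffices. So assume the contrary.

If $\Delta$ is known, let epoch $k$ be a single block with $\gamma=\min\{N^{-\alpha},\ln^2N/(\Delta N)\}$. Apply Lemma 2.6(b) to epoch $k$ and Lemma 2.6(a) to epoch $k+1$. This gives $\Psi\le\Delta^{-2}N^{-1+o(1)}$ throughout epoch $k+1$.

If a second vector is available, let epoch $k$ consist of blocks with steps $N^{-\alpha-i\eta}$, for $i=0,\dots,\lceil1/\eta\rceil$. The last block satisfying the hypothesis of Lemma 2.6(b) has $\gamma\le N^\eta\ln^2N/(\Delta N)$, and later blocks have smaller steps. So the epoch ends with $\Psi\le\Delta^{-2}N^{-1+\eta+o(1)}$. Copy this iterate into the second vector and report it during epoch $k+1$.

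In both cases the exceptional probability is $O(N^{-2})$, and summing over epochs as in Appendix D.4 completes the proof. ∎
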